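# On the Variance of Q-Learning and its Separation from Maximization Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Phased temporal difference (TD) learning never has more asymptotic variance than Monte Carlo (MC) estimation. We ask whether this remains true when the backup takes a maximum over actions. With $n$ samples per backup and effective horizon $H$, we show that the standard deviation of phased Q-learning is at most that of an MC average of $n-1$ greedy returns replayed from its own data, plus $5H^{3/2}/n$. The bound holds at every iteration and involves neither the numbers of states and actions nor the action gaps. Its leading constant is optimal, and so is the order of its remainder for $n\ge H$. In that range the worst-case variance is $\Theta(H^2/n)$, while the squared bias can be of order $H^3/n$. A similar bound holds for synchronous Q-learning with a constant learning rate. That algorithm therefore concentrates around its mean at the minimax rate, although it is known to miss the optimal values by a factor $\sqrt H$ more. Finally, random sample weights remove the remainder for every $n\geq2$.

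## 1 Introduction

Bootstrapping reuses noisy estimates, so it could in principle accumulate noise. Pan & Schölkopf (2026) showed that it does not do so in policy evaluation. In the phased setting, the asymptotic variance of TD is at most that of MC, which is of order $H^2/n$ for $H=1/(1-\gamma)$.

The phased setting was first introduced for control (Kearns & Singh, 1998), where the situation looks worse. Li et al. (2024) proved that synchronous TD is minimax optimal up to logarithms, while Q-learning needs $H$ times more samples. Overestimation drives their lower bound, but their results concern the total error. They leave open whether the maximum also amplifies the fluctuations.

The argument for TD cannot settle this, because it uses the linearity of the backup. There is also a reason to expect trouble. A greedy policy favors actions whose samples were lucky, so it can take risks that its data do not show.

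We show that maximization contributes only a lower-order term to the variance:

- Phased Q-learning satisfies an MC variance bound with leading constant one and a sharp, dimension-free remainder (Theorem 1).
- Q-learning with a constant learning rate $\alpha$ satisfies the same bound with $n=1/\alpha$ and a logarithm in the remainder (Theorem 2). The variance bound $O(\alpha H^2)$ for small $\alpha$ improves by a factor $H$ on what the tight error bounds imply.
- With random weights, the comparison holds up to a factor of four with no remainder (Theorem 3).

Three exactly solvable environments show what cannot be improved.

## 2 Background

Consider a finite Markov decision process (MDP) with discount $\gamma\in[0,1)$, and write $z=(s,a)$. A sample at $z$ is a pair $(r,s')$ drawn from $p(\cdot|z)$, with $r\in[0,1]$. Samples are independent across pairs and phases. The initial table $Q^0$ is deterministic, with entries in $[0,H]$. Let $V^t(s)=\max_aQ^t(s,a)$, and let $a^t(s)$ be the maximizer under a fixed tie-breaking rule. We write $\operatorname{sd}$ for standard deviation.

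**Phased Q-Learning.** In phase $t$, draw $n\ge2$ samples at every $z$ and form the targets $Y_i^t(z)=r_i+\gamma V^{t-1}(s_i')\in[0,H]$. Then set
$$Q^t(z)=\frac1n\sum_{i=1}^nY_i^t(z).\tag{1}$$
With a single action, this is phased TD. We also study the usual synchronous update, with one sample per phase and $\alpha\in(0,1)$:
$$Q^t(z)=(1-\alpha)Q^{t-1}(z)+\alpha Y^t(z).\tag{2}$$

**Replayed Returns.** To compare with MC, we use the action-replay process of Watkins & Dayan (1992). Fix a state $s$ and a final phase $T$, and condition on all the data $\mathcal D$. A walker starts in phase $T$ at $(s,a^T(s))$ and moves backward through the phases.

- Under (1), it picks one of the $n$ samples at its current pair uniformly. It collects the reward, discounts the future by $\gamma$, and enters phase $t-1$ at $(s',a^{t-1}(s'))$.
- Under (2), it follows the single sample in this way with probability $\alpha$. Otherwise it enters phase $t-1$ at the same pair, with no reward and no discounting.

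In phase $0$, it collects $Q^0$ at its current pair. Call the discounted total $\hat G$, and put
$$\hat\sigma^2=\operatorname{Var}(\hat G\mid\mathcal D).$$
An MC average of $m$ independent replays has conditional variance $\hat\sigma^2/m$.

**The Efron–Stein Inequality.** Let $F$ be a square-integrable function of independent variables $X_b$. Let $F_b'$ be its value when $X_b$ is replaced by an independent copy, and let $\mathbb E'$ average over that copy. Then
$$\operatorname{Var}F\le\sum_b\mathbb E\operatorname{Var}\big(F\mid (X_c)_{c\ne b}\big)=\mathbb E\,\mathcal V,\qquad \mathcal V=\sum_b\mathbb E'(F-F_b')_+^2.\tag{3}$$
Each summand is at most $\mathbb E(F-F_b)^2$ for any $F_b$ that does not depend on $X_b$ (Boucheron et al., 2013, Chapter 3).

## 3 Variance of Monte Carlo (MC) and Phased Q-Learning

We first decompose the replay variance into local terms. We then bound the variance of Q-learning by the same terms.

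**Variance of the Replay.** Let $Z_t$ and $\Gamma_t$ be the walker's pair and accumulated discount on reaching phase $t$. Define
$$\mu_t(z)=\mathbb E[\Gamma_t\mathbb I(Z_t=z)\mid\mathcal D],\qquad \nu_t(z)=\mathbb E[\Gamma_t^2\mathbb I(Z_t=z)\mid\mathcal D].$$
Each update is a weighted average. Let $v_t(z)$ be the variance of the averaged numbers under those weights. Under (1), this gives $v_t(z)=\frac1n\sum_i(Y_i^t(z)-Q^t(z))^2$.

**Lemma 1.**

(i) *We have $\mathbb E[\hat G\mid\mathcal D]=V^T(s)$ and*
$$\hat\sigma^2=\sum_{t=1}^T\sum_z\nu_t(z)v_t(z)\le H^2/4.$$

(ii) *Fix the data of the phases after $t$. Then $V^T(s)$ is a convex, nondecreasing, piecewise linear function of the table $Q^t$, and $\mu_t$ is a subgradient at the realized table.*

*Proof.* Given $\mathcal D$, add $\Gamma_tQ^t(Z_t)$ to the rewards collected before reaching phase $t$. As $t$ decreases, this is a martingale from $V^T(s)$ to $\hat G$. Its increments have conditional variance $\Gamma_t^2v_t(Z_t)$. Since $\hat G\in[0,H]$, (i) follows.

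For (ii), replace every maximization in phases $t,\dots,T$ by a prescribed action. The output becomes an affine function of $Q^t$ with nonnegative coefficients. By monotonicity, it is at most $V^T(s)$. Equality holds for the greedy actions, whose coefficients are $\mu_t$. So $V^T(s)$ is the maximum of these finitely many affine functions. ∎

**Variance of One Backup.** Applying (3) to individual samples brings in the *true* transition laws at the pairs that the walker visits. Lemma 1 controls only the *empirical* variances there, and maximization can make those much smaller. The next inequality bridges this gap without a union bound. Write $\varphi'$ for the left derivative.

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be IID in $[0,H]$, with sample mean $\bar Y$ and $v=\frac1n\sum_i(Y_i-\bar Y)^2$. If $\varphi$ is convex and piecewise linear with slopes in $[0,\Lambda]$, then*
$$\operatorname{sd}\varphi(\bar Y)\le\sqrt{\frac{\Lambda\,\mathbb E[\varphi'(\bar Y)\,v]}{n-1}}+\frac{5H}{n}\sqrt{\Lambda\,\mathbb E\varphi'(\bar Y)}.$$

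The proof is in Appendix A.1. Its idea is that selection for a large $\bar Y$ can hide variance only by pushing $\bar Y$ far into its upper tail. There, the overshoot beyond any threshold is only of order $H/n$.

**Theorem 1.** *For every MDP, $n\ge2$, $T\ge1$ and $s$, phased Q-learning satisfies*
$$\operatorname{sd}(V^T(s))\le\sqrt{\frac{\mathbb E\hat\sigma^2}{n-1}}+\frac{5H^{3/2}}{n}\le\frac{H}{2\sqrt{n-1}}+\frac{5H^{3/2}}n.$$
*In particular, $\operatorname{Var}(V^T(s))\le33H^2/n$ whenever $n\ge H$.*

*Proof.* Treat the $n$ samples at $(t,z)$ as one variable in (3), and condition on all the others. The targets at $(t,z)$ are then IID, and $V^T(s)=\varphi(Q^t(z))$ for a fixed function $\varphi$.

Under (1), $\Gamma_t=\gamma^{T-t}$. By Lemma 1 and its proof, $\varphi$ has slopes in $[0,\gamma^{T-t}]$ and $\varphi'(Q^t(z))\le\mu_t(z)$. Also $\gamma^{T-t}\mu_t=\nu_t$. Apply Lemma 2, and then Minkowski's inequality over the conditioning and over $(t,z)$:
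$$\operatorname{sd}(V^T(s))\le\Big(\frac{\mathbb E\sum_{t,z}\nu_t(z)v_t(z)}{n-1}\Big)^{1/2}+\frac{5H}n\Big(\mathbb E\sum_{t,z}\nu_t(z)\Big)^{1/2}.$$
The first sum is $\hat\sigma^2$. The second is $\sum_t\gamma^{2(T-t)}\le H$. ∎

**How does this relate to TD?** With one action, the walker uses each phase once. Unconditionally, $\hat G$ is therefore an ordinary return truncated at $T$. Since $\operatorname{Var}\hat G=\mathbb E\hat\sigma^2+\operatorname{Var}(V^T(s))$,
$$\operatorname{Var}(V^T(s))\le\frac{\mathbb E\hat\sigma^2}{n-1}\iff\operatorname{Var}(V^T(s))\le\frac{\operatorname{Var}\hat G}{n}.$$
As $T\to\infty$, the right side is Theorem 1 of Pan & Schölkopf (2026). Our leading term is thus exactly their bound, and the remainder accounts for maximization.

**A remark on large samples.** For large $n$, the replay can be replaced by the true environment, even when optimal actions are tied. Let $\Pi^*$ be the set of deterministic stationary optimal policies, and let $G^\pi(s)$ be the return of $\pi$ from $s$.

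**Corollary 1.** *For every fixed MDP,*
$$\limsup_{n\to\infty}\,\limsup_{T\to\infty}\,n\operatorname{Var}(V^T(s))\le\max_{\pi\in\Pi^*}\operatorname{Var}G^\pi(s).$$

Appendix A.2 gives the proof.

## 4 Learning Rates and Random Weights

We now turn to the standard update (2). A learning rate $\alpha$ plays the role of $1/n$, so $\alpha/(1-\alpha)$ replaces $1/(n-1)$.

**Theorem 2.** *Let $L=1+\log(|\mathcal S||\mathcal A|)$. For every MDP, $\alpha\in(0,1)$, $T\ge1$ and $s$, update (2) satisfies*
$$\operatorname{sd}(V^T(s))\le\sqrt{\frac{\alpha\,\mathbb E\hat\sigma^2}{1-\alpha}}+\alpha\sqrt{5H^3L}.$$
*Moreover, let $\delta\in(0,1)$ and $\ell=2+\log(|\mathcal S||\mathcal A|/\delta)$. If $\alpha H\ell\le1$, then with probability at least $1-\delta$,*
$$\max_s|V^T(s)-\mathbb EV^T(s)|\le CH\sqrt{\alpha\ell},$$
*where $C$ is a universal constant.*

Appendix A.3 gives the proof.

**A remark on sample complexity.** Take $\alpha=H\log T/T$. The contraction factor $1-\alpha/H$ then reduces the effect of the initialization to at most $H/T$. Once $T\ge H^2\ell\log T$, Theorem 2 bounds the fluctuations by
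$$C\sqrt{\frac{H^3\,\ell\log T}{T}}.$$
Up to logarithms, this is the minimax rate for estimating optimal values (Azar et al., 2013). The worst-case error of Q-learning is instead of order $\sqrt{H^4/T}$, up to logarithms (Li et al., 2024). The extra factor is therefore entirely bias.

### 4.1 Removing the Remainder with Random Weights

Section 5 shows that the remainder in Theorem 1 is real. In that example, a single bad sample makes the greedy policy abandon an action, so the replay never meets a bad sample. Random weights prevent this, because a bad sample sometimes receives a weight too small to change the decision.

Replace (1) by the Bayesian bootstrap (Rubin, 1981):
$$Q^t(z)=\sum_{i=1}^nw_iY_i^t(z),\qquad (w_1,\dots,w_n)\sim\operatorname{Dirichlet}(1,\dots,1).\tag{4}$$
The weights are drawn independently for each $(t,z)$ and are included in $\mathcal D$. The walker picks sample $i$ with probability $w_i$. Lemma 1 holds unchanged.

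**Theorem 3.** *For every MDP, $n\ge2$, $T\ge1$ and $s$, update (4) satisfies*
$$\operatorname{Var}(V^T(s))\le\frac{4\,\mathbb E\hat\sigma^2}{n-1}\le\frac{H^2}{n-1}.$$

Appendix A.4 gives the proof. The variance here includes the randomness of the weights, and no relation between $n$ and $H$ is required.

## 5 Illustration

The following environments can be solved exactly under (1). Throughout, $\gamma\ge1/2$, and state $0$ is absorbing with reward and initial value zero.

**The Single Gamble Case.** There is one action. State $s$ pays nothing and moves with equal probabilities to state $0$ or to an absorbing state with reward one. Initialize at the true values.

Then $V^T(s)=\gamma H\hat p$, where $n\hat p\sim\operatorname{Bin}(n,1/2)$, and $\hat\sigma^2=\gamma^2H^2\hat p(1-\hat p)$. Hence
$$\operatorname{Var}(V^T(s))=\frac{\gamma^2H^2}{4n}=\frac{\mathbb E\hat\sigma^2}{n-1}.$$
The leading constant in Theorem 1 is optimal, and the worst-case variance for $n\ge H$ is $\Theta(H^2/n)$.

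**The Hidden Risk Case.** Let $n\ge H$ and $c=H/(8n)$. State $1$ has initial value $H$ and two actions:

- The safe action pays $1-c$ and stays in state $1$.
- The risky action pays $1$ and stays with probability $\rho=2^{-1/n}$. Otherwise it moves to state $0$.

The safe action keeps $V^t(1)\ge(1-c)H\ge7H/8$. One failed sample therefore costs the risky action at least $7H/(16n)>c$. It is greedy exactly when all $n$ samples stay, which has probability $1/2$. Thus
$$V^t(1)=1-c\,B_t+\gamma V^{t-1}(1),$$
with $B_t$ IID Bernoulli$(1/2)$. All samples of the greedy action agree, so
$$\hat\sigma^2=0,\qquad\lim_{T\to\infty}\operatorname{Var}(V^T(1))=\frac{c^2}{4(1-\gamma^2)}\ge\frac{H^3}{512\,n^2}.$$
The remainder in Theorem 1 has the right order.

Using the true optimal policy as the MC baseline does not remove the remainder either. Since $1-\rho\ge1/(2n)$, we have $\gamma(1-\rho)(1-c)H\ge7H/(32n)>c$. The safe action is therefore uniquely optimal, and its return is deterministic.

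**The Tied Actions Case.** State $1$ has two identical actions. Each pays one and moves to state $0$ with probability $p=1/H$, staying otherwise. Let $N,N'\sim\operatorname{Bin}(n,p)$ be their failure counts in a phase. Then
$$V^t(1)=1+\gamma\big(1-\min(N,N')/n\big)V^{t-1}(1).$$
Put $D=N-N'$ and $\bar V=\lim_t\mathbb EV^t(1)$. Taking expectations and using $\mathbb E\min(N,N')=np-\mathbb E|D|/2$ gives
$$\frac1{V^*(1)}-\frac1{\bar V}=\frac{\gamma\,\mathbb E|D|}{2n}.$$
Here $\mathbb ED^2=\lambda:=2np(1-p)\ge n/H$ and $\mathbb ED^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|D|\ge\frac12\min(\lambda,\sqrt\lambda)$. Since $\bar V\ge V^*(1)\ge H/2$,
$$\bar V-V^*(1)\ge\frac1{32}\min\Big(H,\frac{H^{3/2}}{\sqrt n}\Big).$$
For $n\ge H$, Theorem 1 shows that variance makes up only an $O(1/H)$ fraction of the limiting mean squared error. Averaging independent runs can remove only that fraction. The spread across seeds understates the error by a factor of order at least $\sqrt H$.

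## 6 Related Work

The closest result is the TD–MC comparison of Pan & Schölkopf (2026), which concerns a fixed policy. Mannor et al. (2007) approximate the bias and variance of plug-in value estimates, and O'Donoghue et al. (2018) bound the posterior variance of a fixed policy's value. Anschel et al. (2017) and Lan et al. (2020) study the variance of Q-learning variants under simplified noise models.

Finite-time analyses of Q-learning bound the distance to the optimal values (Wainwright, 2019; Li et al., 2024; Peng, 2026). Through the mean squared error, the tight bounds give a variance of $\tilde O(\alpha H^3)$. Bounds on that error cannot give the order $\alpha H^2$, because the bias is too large. Zhang & Xie (2026) study the small-learning-rate limit for a fixed MDP and distinguish tied from untied optimal actions. Our three theorems are non-asymptotic and uniform over the gaps. To our knowledge, no finite-sample MC comparison for Q-learning was previously available.

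Several ingredients are classical. The decomposition in Lemma 1 is the variance recursion of Sobel (1982), which Azar et al. (2013) used to obtain minimax rates. Bounding influences by an optimal path is familiar from first-passage percolation (Kesten, 1993). Lemma 2 is related to the convex Poincaré inequalities of Bobkov & Götze (1999), with the empirical variance as a weight. Its inequality (6) is a form of the zero-bias identity of Goldstein & Reinert (1997). Dirichlet weights and random learning rates have been used for exploration (Tiapkin et al., 2023), whereas here they serve to control variance.

## 7 Discussion

The comparison between bootstrapping and MC extends to control, once MC is run on the greedy replay and a second-order term is allowed. In the worst case, maximization enlarges the squared error by a factor $H$ while leaving the order of the variance unchanged. Reaching the minimax rate therefore requires reducing the bias.

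Three limitations remain.

1. For equal weights and $n<H$, we do not know whether the worst-case variance is still $O(H^2/n)$. In this range the bias can already be of order $H$, and Theorem 3 settles the question only for random weights.
2. We do not know whether the logarithm in the variance bound of Theorem 2 is needed.
3. The proofs use independent synchronous samples and do not cover Markovian sampling.

## Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 2

Rescale so that $H=1$. Put $U=\sum_iY_i$, $m=\mathbb EU$ and $\tau=\operatorname{Var}U$. The unbiased estimate of $\tau$ is
$$\hat\tau=\frac1{n-1}\sum_{i<j}(Y_i-Y_j)^2=\frac{n^2v}{n-1}.$$
We first treat the function $(U-b)_+$, where $p=\Pr(U>b)>0$. A tilde denotes conditioning on $U>b$. Define
$$q=1-p,\qquad\Delta=\tilde{\mathbb E}U-m,\qquad\tilde\tau=\tilde{\mathbb E}\hat\tau,\qquad X=(U-b-1)_+,\qquad x=\tilde{\mathbb E}X.$$
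Since $m\le p\,\tilde{\mathbb E}U+qb$, we have $\Delta\ge q(\tilde{\mathbb E}U-b)\ge qx$.

**Step 1: how much variance selection can hide.** Every partial derivative of $\hat\tau$ is at least $-2$ on $[0,1]^n$. Both $\hat\tau+2U$ and $\mathbb I(U>b)$ are therefore nondecreasing in each $Y_i$. By Harris's inequality, nondecreasing functions of independent variables have nonnegative covariance. Hence
$$\tau\le\tilde\tau+2\Delta.\tag{5}$$

**Step 2: the overshoot.** Let $h$ be convex and nondecreasing, let $U_i=U-Y_i$, and let $Y_i'$ be an independent copy of $Y_i$. Then
$$\begin{aligned}
\mathbb E[(Y_i-\mathbb EY_i)h(U)]&=\tfrac12\mathbb E\big[(Y_i-Y_i')\big(h(U_i+Y_i)-h(U_i+Y_i')\big)\big]\\
&\le\operatorname{Var}(Y_i)\,\mathbb Eh'(U_i+1).
\end{aligned}$$
Summing over $i$ and using $U_i\le U$ gives
$$\mathbb E[(U-m)h(U)]\le\tau\,\mathbb Eh'(U+1).\tag{6}$$

Taking $h(u)=(u-b-1)_+$ gives $\tilde{\mathbb E}[(U-m)X]\le\tau$. Both $X$ and $U-X$ are nondecreasing in $U$, so $\widetilde{\operatorname{Cov}}(U,X)\ge\widetilde{\operatorname{Var}}X$. With (5),
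$$\widetilde{\operatorname{Var}}X+\Delta x\le\tilde\tau+2\Delta.\tag{7}$$

Taking $h(u)=(u-b-1)_+^2$ gives $\tilde{\mathbb E}[(U-m)X^2]\le2\tau\,\tilde{\mathbb E}(U-b)\le2\tau(x+1)$. Since $\widetilde{\operatorname{Cov}}(U,X^2)\ge0$,
$$\Delta\,\tilde{\mathbb E}X^2\le2(x+1)(\tilde\tau+2\Delta).\tag{8}$$

**Step 3: combining the bounds.** Define $B\ge0$ by $B^2=\operatorname{Var}(X)/p=\widetilde{\operatorname{Var}}X+qx^2$. There are three cases.

- If $x\ge2$, then (7) and $\Delta\ge qx$ give $B^2\le\tilde\tau+2qx\le\tilde\tau+2B$. Thus $B\le\sqrt{\tilde\tau}+2$.
- If $x<2$ and $\Delta\le6$, then (7) gives $B^2\le\widetilde{\operatorname{Var}}X+\Delta x\le\tilde\tau+12$.
- If $x<2$ and $\Delta>6$, then (8) gives $B^2\le\tilde{\mathbb E}X^2\le6\tilde\tau/\Delta+12\le\tilde\tau+12$.

In every case $B\le\sqrt{\tilde\tau}+4$. Because $0\le(U-b)_+-X\le\mathbb I(U>b)$,
$$\operatorname{sd}\big((U-b)_+\big)\le\sqrt p\,(B+1)\le\sqrt{\mathbb E[\hat\tau\,\mathbb I(U>b)]}+5\sqrt{\Pr(U>b)}.\tag{9}$$
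The outer inequality also holds when $p=0$.

**Step 4: general $\varphi$.** On $[0,1]$, write $\varphi(y)=\text{const}+\sum_j\kappa_j(y-b_j)_+$, with $\kappa_j\ge0$ and $\sum_j\kappa_j\le\Lambda$. One negative $b_j$ supplies the initial slope, so that $\varphi'(y)=\sum_j\kappa_j\mathbb I(y>b_j)$. Apply (9) with $b=nb_j$ and divide by $n$. The triangle inequality for $\operatorname{sd}$, followed by Cauchy–Schwarz over $j$, proves the lemma. ∎

### A.2 Proof of Corollary 1

Let $\mathcal A^*(s)$ be the set of optimal actions, $P$ the transition matrix, and $\sigma_*^2(z)=\operatorname{Var}(r+\gamma V^*(s')\mid z)$. For $\pi\in\Pi^*$, the law of total variance shows that $\operatorname{Var}G^\pi$ is the value of $\pi$ under reward $\sigma_*^2$ and discount $\gamma^2$. Therefore $W(s)=\max_{\pi\in\Pi^*}\operatorname{Var}G^\pi(s)$ satisfies
$$W(s)=\max_{a\in\mathcal A^*(s)}\big\{\sigma_*^2(s,a)+\gamma^2(PW)(s,a)\big\}.$$

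Let $\hat\sigma_t^2(s)$ be the variance of the replay started from $s$ in phase $t$, and let $\hat P_t$ be that phase's empirical transition matrix. With $z=(s,a^t(s))$,
$$\hat\sigma_t^2(s)=v_t(z)+\gamma^2(\hat P_t\hat\sigma_{t-1}^2)(z).$$
So $u_t=\max_s(\hat\sigma_t^2(s)-W(s))_+$ satisfies $u_t\le\gamma^2u_{t-1}+e_t$, where
$$e_t=\|v_t-\sigma_*^2\|_\infty+\|(\hat P_t-P)W\|_\infty+H^2\,\mathbb I\big(a^t(s)\notin\mathcal A^*(s)\text{ for some }s\big).$$

The empirical backup is a $\gamma$-contraction. Its expected sup-norm error at $Q^*$ tends to zero as $n\to\infty$, and hence so does $\limsup_t\mathbb E\|Q^t-Q^*\|_\infty$. Together with the law of large numbers and the positive gap of each suboptimal action, this gives $\limsup_t\mathbb Ee_t\to0$.

It follows that $\limsup_T\mathbb E\hat\sigma_T^2(s)\le W(s)+o(1)$. Theorem 1 completes the proof. ∎

### A.3 Proof of Theorem 2

Let $F=V^T(s)$, and take the individual samples as the variables in (3). Define
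$$d_t(z)=Y^t(z)-Q^{t-1}(z),\qquad g_t(z)=\mathbb E'\big(Y^t(z)-Y'\big)_+^2,$$
where $Y'$ is the target formed from the resampled transition. Under (2), $v_t=\alpha(1-\alpha)d_t^2$.

Lemma 1(ii) gives $F-F'_{t,z}\le\alpha\mu_t(z)(Y^t(z)-Y')$, and Jensen's inequality gives $\mu_t^2\le\nu_t$. Fix $\varepsilon\in(0,1]$ and put $\xi_t=g_t-(1+\varepsilon)d_t^2$. Then
$$\mathcal V\le\alpha^2\sum_{t,z}\nu_t(z)g_t(z)=\frac{(1+\varepsilon)\alpha}{1-\alpha}\hat\sigma^2+\alpha^2\sum_{t,z}\nu_t(z)\xi_t(z).\tag{10}$$

**Step 1: grouping by the walker's arrivals.** Set $\iota_T=\nu_T$, and $\iota_t=\nu_t-(1-\alpha)\nu_{t+1}$ for $t<T$. The vector $\iota_t$ is nonnegative, since it is the contribution of walkers that have just followed a sample.

The total masses are deterministic:
$$\|\nu_t\|_1=(1-\alpha+\alpha\gamma^2)^{T-t},\qquad\|\iota_t\|_1=\alpha\gamma^2\|\nu_{t+1}\|_1\quad(t<T).$$
Hence $\sum_t\|\iota_t\|_1\le1/(1-\gamma^2)\le H$. Define
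$$\Xi_u(z)=\alpha\sum_{t=1}^u(1-\alpha)^{u-t}\xi_t(z),\qquad\Xi_u^*=\max_z(\Xi_u(z))_+.$$
Since $\nu_t=\sum_{u\ge t}(1-\alpha)^{u-t}\iota_u$,
$$\alpha\sum_{t,z}\nu_t(z)\xi_t(z)=\sum_{u,z}\iota_u(z)\Xi_u(z)\le\sum_u\|\iota_u\|_1\,\Xi_u^*.\tag{11}$$

**Step 2: bounding $\Xi_u^*$.** Fix $(t,z)$ and condition on the phases before $t$. Put $m=\mathbb Ed_t^2/H^2$ and $\zeta=\xi_t/H^2$.

We have $\mathbb Eg_t=\operatorname{Var}Y^t\le H^2m$, and both $g_t$ and $d_t^2$ lie in $[0,H^2]$. Thus
$$\zeta\le1,\qquad\mathbb E\zeta\le-\varepsilon m,\qquad\mathbb E\zeta^2\le m+(1+\varepsilon)^2m\le5m.$$
Using $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb Ee^{\theta\zeta}\le1$ for $0\le\theta\le\varepsilon/5$.

Iterating over $t$ gives $\mathbb Ee^{\lambda\Xi_u(z)}\le1$ for $\lambda=\varepsilon/(5\alpha H^2)$. A union bound then yields, for $y\ge0$,
$$\Pr\big(\lambda\Xi_u^*>\log(|\mathcal S||\mathcal A|)+y\big)\le e^{-y}.$$
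For $q\ge1$, the $L^q$ norm of a standard exponential variable is at most $q$. Consequently,
$$\|\Xi_u^*\|_q\le\frac{5\alpha H^2}{\varepsilon}\big(\log(|\mathcal S||\mathcal A|)+q\big).\tag{12}$$

**Step 3: the variance.** Put $A=\alpha\mathbb E\hat\sigma^2/(1-\alpha)$ and $B=5\alpha^2H^3L$. Equations (3) and (10)–(12), with $q=1$, give
$$\operatorname{Var}F\le(1+\varepsilon)A+B/\varepsilon.$$
Take $\varepsilon=\sqrt{B/A}$ if $B\le A$, and $\varepsilon=1$ otherwise. In both cases the right side is at most $(\sqrt A+\sqrt B)^2$.

**Step 4: the tail.** We use Theorems 2 and 4 of Boucheron et al. (2005). They imply that if $(F-F_b')_+\le M$ for all $b$, then for every real $q\ge2$,
$$\|F-\mathbb EF\|_q\le C_0\Big(\sqrt{q\|\mathcal V\|_{q/2}}+qM\Big),$$
where $C_0$ is universal.

Here $M=\alpha H$. Take $q=\ell$ and $\varepsilon=1$. The assumption $\alpha H\ell\le1$ implies $\alpha\le1/2$. By (10)–(12) and $\hat\sigma^2\le H^2/4$,
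$$\|\mathcal V\|_{\ell/2}\le\alpha H^2+10\alpha^2H^3\ell\le11\alpha H^2.$$
Also $\ell M\le H\sqrt{\alpha\ell}$. Hence $\|F-\mathbb EF\|_\ell\le5C_0H\sqrt{\alpha\ell}$.

By Markov's inequality, a deviation exceeding $e$ times this bound has probability at most $e^{-\ell}$. A union bound over $s$ finishes the proof. ∎

### A.4 Proof of Theorem 3

Let $Y_1,\dots,Y_n$ be IID and bounded, and put $Q=\sum_iw_iY_i$ and $v=\sum_iw_i(Y_i-Q)^2$. We claim that for $\varphi$ as in Lemma 2,
$$\operatorname{Var}\varphi(Q)\le\frac{4\Lambda}{n-1}\mathbb E[\varphi'(Q)\,v].\tag{13}$$
Given (13), condition on all blocks but $(t,z)$ as in the proof of Theorem 1, with each block now including its weights. Summing gives $\operatorname{Var}(V^T(s))\le4\,\mathbb E\sum_{t,z}\nu_t(z)v_t(z)/(n-1)$, and Lemma 1 yields the theorem.

To prove (13), write $w_i=E_i/\sum_jE_j$ with $E_j$ independent standard exponentials. Let $Q_{-i}$ be the weighted mean with sample $i$ removed, and let $d_i=Y_i-Q_{-i}$. Then $Q=Q_{-i}+w_id_i$. The weight $w_i$ is independent of $(Q_{-i},d_i)$ and has density $(n-1)(1-u)^{n-2}$ on $[0,1]$.

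Condition on $(Q_{-i},d_i)$, and put $f(u)=\varphi'(Q_{-i}+ud_i)\in[0,\Lambda]$. Then
$$\big(\varphi(Q)-\varphi(Q_{-i})\big)^2=d_i^2\Big(\int_0^{w_i}f(u)\,du\Big)^2\le2\Lambda d_i^2\int_0^{w_i}uf(u)\,du.$$
Averaging the right side over $w_i$ gives
$$2\Lambda d_i^2\int_0^1u(1-u)^{n-1}f(u)\,du=\frac{2\Lambda d_i^2}{n-1}\,\mathbb E\big[w_i(1-w_i)f(w_i)\big].$$
Put $x_i=Y_i-Q=(1-w_i)d_i$. The Efron–Stein inequality for the pairs $(E_i,Y_i)$ gives
$$\operatorname{Var}\varphi(Q)\le\frac{2\Lambda}{n-1}\,\mathbb E\Big[\varphi'(Q)\sum_i\frac{w_ix_i^2}{1-w_i}\Big].$$

It remains to show that the inner sum is at most $2v$. This is immediate if every $w_i\le1/2$. Otherwise, suppose $w_1=1-\beta$ with $\beta<1/2$, and let $v'=\sum_{j>1}w_jx_j^2$. Since $\sum_iw_ix_i=0$, Cauchy–Schwarz gives $w_1^2x_1^2\le\beta v'$. Since $w_j\le\beta$ for $j>1$,
$$w_1x_1^2\Big(\frac1\beta-2\Big)\le\frac{1-2\beta}{1-\beta}\,v'\le\sum_{j>1}w_jx_j^2\Big(2-\frac1{1-w_j}\Big).$$
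Rearranging gives the required bound. ∎
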